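\documentclass[12pt]{article}
\usepackage{amsmath, amsthm, amssymb, times}
\usepackage[T1]{fontenc}
\usepackage[utf8]{inputenc}
\usepackage[english]{babel}
\usepackage{enumitem}
\usepackage{hyperref}

\numberwithin{equation}{section}
\numberwithin{table}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\HH}{\operatorname{H}}
\newcommand{\hh}{\operatorname{h}}
\newcommand{\II}{\operatorname{I}}
\newcommand{\KL}{\operatorname{D}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\ZZ}{\mathbb{Z}}
\newcommand{\ee}{\mathrm{e}}
\newcommand{\tp}{\mathrm{T}}
\newcommand{\id}{\operatorname{id}}
\newcommand{\rk}{\operatorname{rk}}
\newcommand{\diag}{\operatorname{diag}}
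\newcommand{\LDP}{\operatorname{LDP}}

\title{Short proofs for the information-theoretic metrics of Local Differential Privacy}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\subsection*{Abstract}
Lopuhaä-Zwakenberg, \v{S}kori\'{c} and Li determined, up to a vanishing error, how much the aggregator of a Local Differential Privacy (LDP) protocol learns about the distribution and about the tallies of the users' data. We derive both expansions, and the explicit constant, from one short argument. The only entropy that has to be estimated is that of a multinomial distribution, and a lower bound suffices; semicontinuity then determines all the others. The proof covers every protocol and every prior of finite differential entropy, and for any other prior the statement fails. We also prove, in a few lines, the same authors' characterisation of $\varepsilon$-LDP as worst-case privacy.

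\textbf{key words:} local differential privacy, asymptotic utility, worst-case privacy, mutual information, semicontinuity of entropy

\section{Introduction}
\subsection{Two theorems on privacy and utility}

Suppose that an aggregator wants statistics about $n$ users who do not trust it with their data. Under Local Differential Privacy \cite{klnrs}, user $i$ keeps the private item $X_i$ and reports a randomised version $Y_i$. The aggregator may be after the distribution $P$ from which the items were drawn, or after the tallies $T$ of the items themselves.

Lopuhaä-Zwakenberg, \v{S}kori\'{c} and Li \cite{lsl} measure its success by the mutual informations $\II(\vec Y;P)$ and $\II(\vec Y;T)$. Their main theorem on utility \cite[Theorem 6.7]{lsl} says that each has the form $c_1\log n+c_2+o(1)$. It reads off $c_1$ from the matrix of the protocol, and for faithful protocols it gives a formula for the constant $c_2$ of $\II(\vec Y;P)$. This theorem underlies their notions of asymptotic utility and effective participation, and it has much the longest proof in their paper. On the side of privacy, they show that the smallest fraction of a user's private information that can remain hidden is $\ee^{-\varepsilon}$, where $\varepsilon$ is the LDP level \cite[Theorem 5.3]{lsl}.

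\subsection{Contributions and outline}

We give new proofs of both theorems, without using any lemma of \cite{lsl}.

\begin{itemize}[wide=0pt]
\item \emph{Worst case privacy} (Section \ref{sec:wc}): The lower bound comes down to the fact that entropy, extended homogeneously to unnormalised vectors, is nondecreasing in each coordinate.
\item \emph{Limit behaviour} (Section \ref{sec:limit}): This is our main contribution. The input tallies, the output tallies and the pair of them are all linear images of one multinomial vector. Convergence of entropy passes to linear images, so a single Proposition treats all three. The proof needs no estimator, no Laplace integral and no approximation of a mixture density, and all changes of coordinates are linear. The boundary of the simplex and non-faithful protocols need no separate treatment.
\end{itemize}
Section \ref{sec:existing} describes the earlier approaches and what we take from them. The proofs are collected in the appendices.

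\section{Preliminaries}

\subsection{Notation}

Logarithms are natural. The unit vectors are $u_1,u_2,\ldots$, and $\check v$ is the vector $v$ without its last coordinate. The law of a random variable $A$ is $\PP_A$. We fix $\mathcal A=\{1,\ldots,a\}$ with $a\geq 2$, and write $\mathcal P_{\mathcal A}\subset\RR^a$ for the simplex of probability vectors.

\subsection{Privacy protocols}

A \emph{privacy protocol} $Q$ with outputs $\mathcal B=\{1,\ldots,b\}$ is given by a nonnegative $(b\times a)$-matrix $\tilde Q=(\tilde Q_{y|x})$ with column sums $1$. We call $y$ \emph{possible for} $x$ if $\tilde Q_{y|x}>0$. An output that is possible for no input never occurs, and we discard it. Let $\sim$ be the smallest equivalence relation on $\mathcal B$ under which any two outputs possible for a common input are equivalent. We put
\begin{equation}
d=\rk(\tilde Q),\qquad b'=\#(\mathcal B/{\sim}),\qquad
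\LDP(Q)=\max_y\,\log\frac{\max_x\tilde Q_{y|x}}{\min_x\tilde Q_{y|x}}\in[0,\infty].
\end{equation}
The protocol is \emph{faithful} if $d=a$.

\subsection{Information-theoretic concepts}

We write $\HH$, $\hh$ and $\KL$ for Shannon, differential and relative entropy. Let $\gamma_j$ be the probability measure on $\RR^j$ with density $\ee^{-2\|z\|_1}$. For integrable random vectors $A\in\RR^j$ and $B$ one has
\begin{equation}\label{eq:hD}
\begin{aligned}
\hh(A)&=2\,\EE\|A\|_1-\KL(\PP_A\,\|\,\gamma_j),\\
\hh(A|B)&=2\,\EE\|A\|_1-\KL(\PP_{A,B}\,\|\,\gamma_j\otimes\PP_B).
\end{aligned}
\end{equation}
These values lie in $[-\infty,\infty)$, they equal $-\infty$ in the absence of a (conditional) density, and $\hh(A,B)=\hh(B)+\hh(A|B)$. We allow $j=0$, in which case both are $0$. We use the following standard facts.
\begin{enumerate}[label=(F\arabic*),wide=0pt]
\item\label{f:lin} An invertible linear map $R$ adds $\log|\det R|$ to a (conditional) differential entropy.
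\item\label{f:dither} If $A\in\ZZ^j$ is bounded, and $U$ is uniform on $[0,1)^j$ and independent of $(A,B)$, then $\hh(A+U)=\HH(A)$ and $\hh(A+U|B)=\HH(A|B)$.
\item\label{f:gauss} A Gaussian vector in $\RR^j$ with inverse covariance matrix $K$ has entropy $\frac j2\log(2\pi\ee)-\frac12\log\det K$. Given its last coordinates, the first ones are Gaussian, and their inverse covariance matrix is the corresponding upper left block of $K$.
\item\label{f:lsc} If $\alpha_n\to\alpha$ and $\beta_n\to\beta$ are weakly convergent sequences of probability measures on $\RR^j$, then $\liminf_n\KL(\alpha_n\|\beta_n)\geq\KL(\alpha\|\beta)$; see \cite{posner} or \cite[Theorem 4.9]{pw}. This holds because $\KL(\alpha\|\beta)$ is the supremum of $\int f\,\mathrm d\alpha-\log\int\ee^f\,\mathrm d\beta$ over bounded continuous $f$.
\end{enumerate}

\subsection{The LDP setting}

The vector $P\in\mathcal P_{\mathcal A}$ is drawn from a prior $\mu$, and $\hh(P)$ means $\hh(\check P)$, which agrees with \cite[(2.1)]{lsl}. Given $P$, the pairs $(X_1,Y_1),\ldots,(X_n,Y_n)$ are independent, and each equals $(x,y)$ with probability $P_x\tilde Q_{y|x}$. They take values in the set of \emph{cells}
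\begin{equation}
\mathcal C=\{(x,y):\tilde Q_{y|x}>0\}.
\end{equation}
We write $\vec Y=(Y_1,\ldots,Y_n)$, $T_x=\#\{i:X_i=x\}$ and $S_y=\#\{i:Y_i=y\}$. The users are exchangeable, so given $(P,T,S)$ the sequence $\vec Y$ is uniform among the sequences with tallies $S$. Therefore
\begin{equation}\label{eq:suff}
\II(\vec Y;P)=\HH(S)-\HH(S|P),\qquad \II(\vec Y;T)=\HH(S)+\HH(T)-\HH(S,T).
\end{equation}

\section{Existing approaches}\label{sec:existing}

\subsection{Privacy}

In \cite[Appendix B]{lsl} the ratio of posterior to prior entropy is reduced first to a single distribution and then to a single summand. The resulting inequality is proved by calculus in two cases. We replace all of this by one monotonicity statement. The example showing that the bound is sharp is theirs.

\subsection{Utility}

The argument of \cite[Appendix C]{lsl} approximates the law of $S$ by a mixture of Gaussians, and computes the entropy of this mixture in curvilinear coordinates around $\tilde Q\mathcal P_{\mathcal A}$. A second computation, with singular Gaussians, deals with $\HH(S|T)$. The steps from approximate probabilities to approximate entropies are taken without error bounds.

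For faithful $Q$, the expansion of $\II(\vec Y;P)$ is an instance of the classical formula of Ibragimov and Has'minskii \cite{ih} and Clarke and Barron \cite{cb90,cb94} for the information in a sample about a parameter. Clarke and Barron use Laplace's method, and they average over a positive continuous prior on a compact set in the interior of the parameter space. The boundary of the simplex takes further estimates, as in the work of Xie and Barron \cite{xb}. These results do not concern $\II(\vec Y;T)$. The leading coefficient of that quantity also appears in the work of Tang and Polyanskiy \cite[Theorem 3]{tp}, as the capacity of a noisy permutation channel whose matrix is block diagonal with strictly positive blocks.

\subsection{Entropy of lattice variables}

Adding uniform noise to a lattice variable is a standard device; it is used for entropic central limit theorems in \cite{bm,gk}. The entropy of a multinomial distribution with fixed parameters has a known expansion \cite{cg}, which is an input both to \cite{lsl} and to the bounds of Castellano and Sekatski \cite{cs} for discrete sums. We prove the averaged lower bound that we need.

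The closest precedent for our method is due to Shin \cite[Lemma 3.11 and Proposition 3.12]{shin}, who studies integer linear images of a finely quantised, compactly supported random vector. Shin completes the integer matrix to a unimodular one, adds uniform noise, and plays the semicontinuity of entropy against that of conditional entropy. Our Lemma \ref{lem:image} is this last argument for convergence in distribution, and we use the same completion. What we add is to apply it to the parameter and the central limit fluctuation jointly, together with a shear that turns the parameter into its empirical counterpart. This is what removes the analysis of the mixture.

\section{Worst case privacy}\label{sec:wc}

\begin{definition}[\cite{lsl}]
The \emph{worst-case privacy} of $Q$ is
\begin{equation}\label{eq:wc}
\operatorname{S}^{\mathrm{wc}}(Q)=\inf_\mu\,\inf_y\frac{\HH(X_1|Y_1=y,P)}{\HH(X_1|P)},
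\end{equation}
where $\mu$ runs over the priors not concentrated on the vertices of $\mathcal P_{\mathcal A}$, and $y$ over the outputs of positive probability.
\end{definition}

\begin{theorem}[{\cite[Theorem 5.3]{lsl}}]\label{thm:wc}
Every privacy protocol satisfies $\operatorname{S}^{\mathrm{wc}}(Q)=\ee^{-\LDP(Q)}$.
\end{theorem}

\begin{remark}\label{rem:readings}
The numerator in (\ref{eq:wc}) is an average of $\HH(X_1|Y_1=y,P=p)$ over $p$. The usual convention weights $p$ by the posterior given $Y_1=y$, whereas the proof in \cite{lsl} weights it by the prior. Our proof covers both readings.
\end{remark}

\section{Limit behaviour of the utility}\label{sec:limit}

In this section the prior is continuous, in the sense that it has a density and $\hh(P)$ is finite. All bounded densities and all Dirichlet densities qualify. Finiteness is implicit in \cite{lsl}, where $\hh(P)$ is a term of the constant, and Remark \ref{rem:necessary} shows that it is necessary.

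\subsection{Additive statistics}

By (\ref{eq:suff}) we need the entropies of $S$, $T$ and $(S,T)$. After redundant coordinates are deleted, each of these has the following form.

\begin{definition}
An \emph{additive statistic of dimension $\rho$} is a sum $V=\sum_{i=1}^n\varphi(X_i,Y_i)$, where $\varphi\colon\mathcal C\to\ZZ^\rho$ is a fixed map whose differences $\varphi(c)-\varphi(c')$ generate the group $\ZZ^\rho$. We write
\begin{equation}
\EE[\varphi(X_1,Y_1)|P]=\psi_0+\Psi\check P,\qquad \operatorname{Cov}(\varphi(X_1,Y_1)|P)=\Sigma_P,
\end{equation}
with $\psi_0\in\RR^\rho$ and $\Psi\in\RR^{\rho\times(a-1)}$, and we call $\sigma=\rk(\Psi)$ the \emph{rank} of $V$.
\end{definition}

Informally, the uncertainty about $P$ spreads $V$ over a length of order $n$ in $\sigma$ directions. In the other $\rho-\sigma$ directions there is only sampling noise, of order $\sqrt n$. The next Proposition says that this picture is correct up to a constant.

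\begin{proposition}\label{prop:additive}
Let $V$ be an additive statistic of dimension $\rho$ and rank $\sigma$. Then
\begin{equation}\label{eq:limits}
\HH(V|P)-\frac\rho2\log n\qquad\text{and}\qquad\HH(V)-\frac{\rho+\sigma}2\log n
\end{equation}
have finite limits as $n\to\infty$. If $\sigma=a-1$, then
\begin{equation}\label{eq:constant}
\II(V;P)=\frac{a-1}2\log\frac n{2\pi\ee}+\hh(P)+\frac12\,\EE\log\det(\Psi^\tp\Sigma_P^{-1}\Psi)+o(1).
\end{equation}
\end{proposition}

\subsection{Limit behaviour}

\begin{definition}[\cite{lsl}]
Let $D_P$ be the diagonal matrix with entries $1/(\tilde QP)_y$. The \emph{asymptotic utility} of a faithful protocol $Q$ is
\begin{equation}
\operatorname{U}^{\mathrm{as}}_\mu(Q)=-\frac12\log(2\pi\ee)+\frac1{2a-2}\,\EE\log\det(\tilde Q^\tp D_P\tilde Q).
\end{equation}
\end{definition}

\begin{theorem}[{\cite[Theorem 6.7]{lsl}}]\label{thm:main}
For every privacy protocol $Q$ there are real numbers $r_\mu(Q)$ and $s_\mu(Q)$ such that, as $n\to\infty$:
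\begin{enumerate}
\item $\II(\vec Y;P)=\frac{d-1}2\log n+r_\mu(Q)+o(1)$. For faithful $Q$ the constant is $r_\mu(Q)=(a-1)\operatorname{U}^{\mathrm{as}}_\mu(Q)+\hh(P)$.
\item $\II(\vec Y;T)=\frac{d+b'-2}2\log n+s_\mu(Q)+o(1)$.
\end{enumerate}
\end{theorem}

The Theorem is obtained by applying Proposition \ref{prop:additive} to the three rows of Table \ref{tab:dims}.

\begin{table}[h]
\centering
\begin{tabular}{lcc}
statistic & dimension $\rho$ & rank $\sigma$\\ \hline
$T$ & $a-1$ & $a-1$\\
$S$ & $b-1$ & $d-1$\\
$(S,T)$ & $a-1+b-b'$ & $a-1$\\ \hline
\end{tabular}
\caption{The tallies as additive statistics.}\label{tab:dims}
\end{table}

\begin{remark}\label{rem:necessary}
If $\hh(P)=-\infty$, in particular if $\mu$ has no density, then point 2 fails for the identity protocol (appendix \ref{app:necessary}). So the priors that we allow are exactly those for which the Theorem is true.
\end{remark}

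\section{Future work}

Semicontinuity gives no rate of convergence. An aggregator who wants to choose the number of users from $\operatorname{U}^{\mathrm{as}}_\mu(Q)$ needs a bound on the error term, and it would be useful to have an equally short proof of such a bound for regular priors. Another question is how much of the argument survives when $a$ grows with $n$.

\appendix

\section{Proof for worst-case privacy}

\begin{proof}[Proof of Theorem \ref{thm:wc}]
For $v\in\RR^a_{\geq0}$ put $|v|=\sum_xv_x$ and $\Phi(v)=|v|\log|v|-\sum_xv_x\log v_x$. This function is continuous, homogeneous of degree $1$, and equal to the Shannon entropy on $\mathcal P_{\mathcal A}$. It is nondecreasing in each coordinate, since $\partial\Phi/\partial v_x=\log(|v|/v_x)\geq0$. Fix $y$, and let $q_-$ and $q_+$ be the least and the greatest of the $\tilde Q_{y|x}$. By Bayes' rule,
\begin{equation}
\PP(Y_1=y|P=p)\,\HH(X_1|Y_1=y,P=p)=\Phi\big((\tilde Q_{y|x}p_x)_x\big)\geq\Phi(q_-p)=q_-\Phi(p).
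\end{equation}
Integrate over $\mu$ and divide by $\PP(Y_1=y)\leq q_+$. (For the second reading in Remark \ref{rem:readings}, first divide by $\PP(Y_1=y|P=p)\leq q_+$ and then integrate.) This shows that the ratio in (\ref{eq:wc}) is at least $q_-/q_+\geq\ee^{-\LDP(Q)}$.

Conversely, take $y$ and $x\neq x'$ with $\kappa:=\tilde Q_{y|x'}/\tilde Q_{y|x}=\ee^{-\LDP(Q)}$, and let $\mu$ be the point mass at $(1-t)u_x+tu_{x'}$. In terms of the binary entropy function $\HH_{\mathrm b}$, the ratio is $\HH_{\mathrm b}\big(\frac{\kappa t}{1-t+\kappa t}\big)/\HH_{\mathrm b}(t)$. As $t\downarrow0$ this tends to $\kappa$, because $\HH_{\mathrm b}(t)/(t\log\frac1t)\to1$.
\end{proof}

\section{Proofs for section \ref{sec:limit}}

We first show that convergence of entropy passes to linear images, and then establish it for the tallies of the cells. Proposition \ref{prop:additive} combines these two steps. What remains after that is linear algebra.

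\subsection{Linear images}

\begin{definition}
For random vectors $A_n,A\in\RR^j$ we write $A_n\rightsquigarrow A$ if $A_n\to A$ in distribution, $\sup_n\EE\|A_n\|^2<\infty$, and $\liminf_n\hh(A_n)\geq\hh(A)>-\infty$.
\end{definition}

\begin{lemma}\label{lem:image}
If $A_n\rightsquigarrow A$ and $R$ is a surjective linear map, then $\hh(RA)$ is finite and $\hh(RA_n)\to\hh(RA)$. In particular $RA_n\rightsquigarrow RA$.
\end{lemma}

\begin{proof}
By \ref{f:lin} we may assume that $A_n=(B_n,C_n)$, $A=(B,C)$, and that $R$ is the projection to the first block. The bound on second moments gives uniform integrability, so $\EE\|B_n\|_1\to\EE\|B\|_1$ and $\EE\|C_n\|_1\to\EE\|C\|_1$. Hence (\ref{eq:hD}) and \ref{f:lsc} give
\begin{equation}
\limsup_n\hh(B_n)\leq\hh(B),\qquad\limsup_n\hh(C_n|B_n)\leq\hh(C|B).
\end{equation}
The right hand sides add up to $\hh(A)>-\infty$, so both are finite. By the chain rule,
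\begin{equation*}
\liminf_n\hh(B_n)\geq\liminf_n\hh(A_n)-\limsup_n\hh(C_n|B_n)\geq\hh(A)-\hh(C|B)=\hh(B).\qedhere
\end{equation*}
\end{proof}

\subsection{The tallies of the cells}

Enumerate $\mathcal C=\{c_0,\ldots,c_m\}$. For $c_j=(x,y)$ put $N_j=\#\{i:(X_i,Y_i)=c_j\}$ and $\Theta_j=P_x\tilde Q_{y|x}$; almost surely $\Theta_j>0$. Let $N=(N_1,\ldots,N_m)$ and $\Theta=(\Theta_1,\ldots,\Theta_m)$. Given $P$, the central limit theorem says that $(N-n\Theta)/\sqrt n$ converges in distribution to a centred Gaussian vector $G$ with covariance matrix $\diag(\Theta)-\Theta\Theta^\tp$. This matrix has determinant $\Theta_0\Theta_1\cdots\Theta_m$ by the matrix determinant lemma, so
\begin{equation}\label{eq:hG}
\hh(G|P)=\frac m2\log(2\pi\ee)+\frac12\sum_{j=0}^m\EE\log\Theta_j.
\end{equation}
This is finite. Indeed, $\mu$ has nonnegative relative entropy with respect to the Jeffreys prior, whose density is proportional to $\prod_xp_x^{-1/2}$, and this says that $\frac12\sum_x\EE\log P_x\geq\hh(P)-\mathrm{const}$.

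\begin{lemma}\label{lem:multinomial}
One has $\liminf_n\big(\HH(N|P)-\frac m2\log n\big)\geq\hh(G|P)$.
\end{lemma}

\begin{proof}
For $\lambda>0$ and integers $k\geq0$, write the Poisson probability $\ee^{-\lambda}\lambda^k/k!$ as $\ee^{-g(\lambda,k)}/\sqrt{2\pi\lambda}$. For $k\geq1$, Stirling's formula gives $g(\lambda,k)=(k+\frac12)\log\frac k\lambda-(k-\lambda)+O(1/k)$. Expanding the logarithm, we find
\begin{equation}\label{eq:stirling}
g(\lambda,k)\to\frac{z^2}2\qquad\text{when }\lambda\to\infty\text{ and }\frac{k-\lambda}{\sqrt\lambda}\to z.
\end{equation}
Moreover $g$ is bounded below: for fixed $k$ it is smallest at $\lambda=k+\frac12$, and $g(k+\frac12,k)\to0$ by (\ref{eq:stirling}).

A multinomial probability is the product of the Poisson probabilities with $(\lambda,k)=(n\Theta_j,N_j)$, divided by the one with $(\lambda,k)=(n,n)$. Hence
\begin{equation}\label{eq:HN}
\HH(N|P)=\frac m2\log(2\pi n)+\frac12\sum_{j=0}^m\EE\log\Theta_j+\sum_{j=0}^m\EE\,g(n\Theta_j,N_j)-g(n,n),
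\end{equation}
where $g(n,n)\to0$. Given $P$, the variable $(N_j-n\Theta_j)/\sqrt{n\Theta_j}$ converges in distribution to a centred Gaussian of variance $1-\Theta_j$. By (\ref{eq:stirling}), $g(n\Theta_j,N_j)$ converges in distribution to half the square of this Gaussian. Since $g$ is bounded below we can apply Fatou's lemma, first given $P$ and then over $P$, to get $\liminf_n\EE\,g(n\Theta_j,N_j)\geq\frac12\EE[1-\Theta_j]$. These $m+1$ bounds add up to $\frac m2$. Now compare (\ref{eq:HN}) with (\ref{eq:hG}).
\end{proof}

\subsection{Proof of Proposition \ref{prop:additive}}

\begin{proof}
\underline{Adding noise}: After translating $\varphi$ we may assume $\varphi(c_0)=0$. Then $V=LN$, where the matrix $L$ with columns $\varphi(c_1),\ldots,\varphi(c_m)$ maps $\ZZ^m$ onto $\ZZ^\rho$. Preimages of the $\rho$ unit vectors, followed by a basis of the kernel, form a basis of $\ZZ^m$. Let $\Gamma\in\mathrm{GL}_m(\ZZ)$ have this basis as its columns, so that $L\Gamma=(\id_\rho\ \ 0)$. Take $U$ uniform on $[0,1)^m$ and independent of everything else, and put
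\begin{equation}
G_n=\frac{N+\Gamma U-n\Theta}{\sqrt n}.
\end{equation}
As $N+\Gamma U=\Gamma(\Gamma^{-1}N+U)$, facts \ref{f:lin} and \ref{f:dither} give $\hh(\check P,G_n)=\hh(P)+\HH(N|P)-\frac m2\log n$. The pairs $(\check P,G_n)$ have bounded second moments. They converge in distribution to $(\check P,G)$, because they do so given $P$. Lemma \ref{lem:multinomial} therefore says that
\begin{equation}\label{eq:joint}
(\check P,G_n)\rightsquigarrow(\check P,G).
\end{equation}

\noindent\underline{Coordinates}: Choose an invertible $(\rho\times\rho)$-matrix $\Lambda$ that maps the image of $\Psi$ onto $\RR^\sigma\times\{0\}$. In $\RR^\sigma\times\RR^{\rho-\sigma}$, write
\begin{equation}
\Lambda\Psi\check P=(W,0),\qquad\Lambda LG_n=Z_n=(Z_n',Z_n''),\qquad\Lambda LG=Z=(Z',Z'').
\end{equation}
Since $L\Theta=\psi_0+\Psi\check P$, we have
\begin{equation}
\Lambda\big(V+(U_1,\ldots,U_\rho)-n\psi_0\big)=\big(nW+\sqrt n\,Z_n',\ \sqrt n\,Z_n''\big).
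\end{equation}
By \ref{f:lin} and \ref{f:dither} this yields two exact identities:
\begin{align}
\HH(V|P)-\tfrac\rho2\log n+\log|\det\Lambda|&=\hh(Z_n|P),\label{eq:cond}\\
\HH(V)-\tfrac{\rho+\sigma}2\log n+\log|\det\Lambda|&=\hh(W+Z_n'/\sqrt n,\,Z_n'').\label{eq:uncond}
\end{align}

\noindent\underline{The limits}: Both $(\check P,Z_n)$ and $(W,Z_n)$ are images of $(\check P,G_n)$ under fixed surjective linear maps. By (\ref{eq:joint}) and Lemma \ref{lem:image}, the quantity (\ref{eq:cond}), which equals $\hh(\check P,Z_n)-\hh(P)$, has the finite limit $\hh(Z|P)$. For the same reason $(W,Z_n',Z_n'')\rightsquigarrow(W,Z',Z'')$.

Now add $Z_n'/\sqrt n$ to the first block. This shear has determinant $1$, so it does not change the entropy. It does not change the limit in distribution either, and second moments stay bounded. Hence
\begin{equation}
(W+Z_n'/\sqrt n,\,Z_n',\,Z_n'')\rightsquigarrow(W,Z',Z'').
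\end{equation}
Delete the middle block. By Lemma \ref{lem:image}, the quantity (\ref{eq:uncond}) has the finite limit $\hh(W,Z'')$. This proves the claim about (\ref{eq:limits}).

\noindent\underline{The constant}: If $\sigma=a-1$, then $\Psi$ is injective, and we choose $\Lambda$ such that $\Psi$ consists of the first $a-1$ columns of $\Lambda^{-1}$. Then $W=\check P$, and subtracting (\ref{eq:cond}) from (\ref{eq:uncond}) gives
\begin{equation}
\II(V;P)-\tfrac{a-1}2\log n\ \to\ \hh(\check P,Z'')-\hh(Z|P)=\hh(P)-\hh(Z'|Z'',P).
\end{equation}
Given $P$, the vector $Z$ is Gaussian with inverse covariance matrix $(\Lambda^{-1})^\tp\Sigma_P^{-1}\Lambda^{-1}$. Its upper left block is $\Psi^\tp\Sigma_P^{-1}\Psi$, so (\ref{eq:constant}) follows from \ref{f:gauss}.
\end{proof}

\subsection{Proof of Theorem \ref{thm:main}}

\begin{proof}
We begin by verifying Table \ref{tab:dims}.

\noindent\underline{The statistic $T$}: Take $\varphi(x,y)=\check u_x\in\ZZ^{a-1}$. Its values are $0$ and the unit vectors, $V=\check T$ determines $T$, and $\Psi=\id_{a-1}$.

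\noindent\underline{The statistic $S$}: In the same way take $\varphi(x,y)=\check u_y\in\ZZ^{b-1}$, so that $V=\check S$. Let $E$ be the $a\times(a-1)$-matrix with columns $u_x-u_a$ for $x<a$. Then $P=u_a+E\check P$, so $\Psi$ is $\tilde QE$ without its last row. That row is minus the sum of the others, hence $\sigma=\rk(\tilde QE)$. As $\tilde Q$ preserves coordinate sums, its kernel lies in the image of $E$. Therefore $\sigma=(a-1)-(a-d)=d-1$.

\noindent\underline{The statistic $(S,T)$}: Pick a representative in every class of $\sim$, and let $u_y^\circ\in\ZZ^{b-b'}$ be $u_y$ with the coordinates of the representatives deleted. Take $\varphi(x,y)=(\check u_x,u_y^\circ)$. A user's input determines the class of the output, so $T$ determines the sum of the $S_y$ over each class. Thus $V$ and $(S,T)$ determine each other. If $y$ and $y'$ are both possible for $x$, then $\varphi(x,y)-\varphi(x,y')=(0,u_y^\circ-u_{y'}^\circ)$. Adding such differences along a chain from $y$ to its representative gives $(0,u_y^\circ)$. Modulo these vectors, the difference for two cells $(x,y)$ and $(a,y')$ is $(\check u_x,0)$. So the differences generate $\ZZ^{a-1+b-b'}$. Finally, the top block of $\Psi$ is $\id_{a-1}$, so $\sigma=a-1$.

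\noindent\underline{The expansions}: By (\ref{eq:suff}) and Proposition \ref{prop:additive}, both mutual informations have the form $\frac k2\log n+\mathrm{const}+o(1)$. For $\II(\vec Y;P)$ we get $k=d-1$, and for $\II(\vec Y;T)$ we get
\begin{equation}
k=(b+d-2)+(2a-2)-(2a-2+b-b')=d+b'-2.
\end{equation}

\noindent\underline{Faithful protocols}: If $d=a$, then (\ref{eq:constant}) applies to $V=\check S$. With $J=\tilde Q^\tp D_P\tilde Q$, it remains to show that $\det(\Psi^\tp\Sigma_P^{-1}\Psi)=\det J$; here we follow the computation in \cite[Appendix C]{lsl}. Put $M=\tilde QP$, and let $\mathbf 1$ denote an all-one vector. The matrix $\Sigma_P=\diag(\check M)-\check M\check M^\tp$ has inverse $\diag(\check M)^{-1}+M_b^{-1}\mathbf 1\mathbf 1^\tp$. So $\check z^\tp\Sigma_P^{-1}\check z=z^\tp D_Pz$ whenever $\sum_yz_y=0$, which gives $\Psi^\tp\Sigma_P^{-1}\Psi=E^\tp JE$. Since $JP=\tilde Q^\tp\mathbf 1=\mathbf 1$, the square matrix $F=(E\ \ P)$ satisfies
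\begin{equation}
F^\tp JF=\begin{pmatrix}E^\tp JE&0\\0&1\end{pmatrix}.
\end{equation}
Adding all other rows of $F$ to the last one makes it upper triangular with ones on the diagonal. Hence $\det F=1$ and $\det(E^\tp JE)=\det J$.
\end{proof}

\subsection{The condition on the prior}\label{app:necessary}

\begin{proof}[Proof of Remark \ref{rem:necessary}]
The identity protocol has $d=b'=a$ and $\II(\vec Y;T)=\HH(T)$. With $U$ independent and uniform on $[0,1)^{a-1}$, one has $\HH(T)-(a-1)\log n=\hh\big((\check T+U)/n\big)$. The vectors $(\check T+U)/n$ are uniformly bounded, and they converge to $\check P$ by the law of large numbers. By (\ref{eq:hD}) and \ref{f:lsc}, the upper limit of their entropies is at most $\hh(P)=-\infty$. So no real number $s_\mu(Q)$ exists.
\end{proof}

\end{document}
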